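# Simultaneous Wishart Approximation for Spectral Estimates of High Dimensional Nonlinear Time Series with a Noise Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a distributional approximation for Welch's spectral density estimator that does not depend on the form of the statistic. The estimator uses $T$ observations of a $p$-dimensional stationary series, cut into segments of length $B$. The series may be nonlinear and non-Gaussian. We assume geometrically decaying dependence, exponential-type tails, and an independent Gaussian component whose spectrum is bounded below. Take any family of Borel events, each involving boundedly many channels and Fourier frequencies. The probability that they all occur is within $O(\log^3(pT)/B)$ of its value under independent complex Wishart matrices with the same means. If each event may involve the whole matrix on one of several disjoint bands of $K$ frequencies, the error is $O(pK\log^3(pT)/B)$ under a cross-sectional cumulant condition. The factor $pK/B$ is optimal up to an arbitrarily small power. Both results require the bound, times a power of $\log(pT)$, to be polynomially small in $T$. Neither requires the number of segments to grow. We derive matrix confidence bands, coherence tests and a resampling method. For linear processes of polynomial dimension with smooth innovations and spectrum bounded below, the Gaussian component can be dropped at the cost of an arbitrarily small power of $T$.**

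***Index Terms*—Complex Wishart distribution, high dimensional time series, simultaneous inference, spectral density, switching lemma, total variation.**

## I. Introduction

An estimated spectral density matrix is seldom read entry by entry. Connectivity studies use coherences, phases and partial coherences. Factor analysis uses eigenvalues, and information measures use determinants. These quantities are scanned over many frequencies and many sets of channels, so their joint distribution is needed.

Let $X_t\in\mathbb R^p$ be centered and stationary. Put $\Gamma(h)=\mathbb EX_{t+h}X_t^\top$ and $F(\theta)=(2\pi)^{-1}\sum_h\Gamma(h)e^{-\iota h\theta}$, where $\iota=\sqrt{-1}$. For $T=nB$ with $B\ge3$, Welch's estimator [1] is
$$\widehat F(\theta)=\frac1{2\pi T}\sum_{r=1}^n d_r(\theta)d_r(\theta)^H,\qquad d_r(\theta)=\sum_{t=(r-1)B+1}^{rB}X_te^{-\iota t\theta}.$$
We study it on $\Theta=\{2\pi k/B:1\le k<B/2\}$. Its mean is
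$$F_B(\theta)=\frac1{2\pi}\sum_h(1-|h|/B)_+\,\Gamma(h)e^{-\iota h\theta}.$$

Classical practice treats the matrices $\widehat F(\theta)$ as independent complex Wishart matrices [2], [3]. The classical justification is weak convergence, for fixed dimension and finitely many frequencies. For Gaussian series of fixed dimension, the corresponding Whittle model is contiguous to the true law [4], [5], and in the univariate case the two experiments are asymptotically equivalent [6]. For univariate non-Gaussian series, particular functionals of the periodogram are treated in [7], [8].

In high dimensions, the theory has proceeded one statistic at a time. Zhang and Zhang [9], whose paper is our starting point, approximate the largest entrywise error of $\widehat F$ by a Gaussian maximum, building on [10]. Their error is $n^{-1/6}+B^{-1/6}$ up to logarithms. Related inference for entries, partial coherences and inverse spectra appears in [11]–[13]. The largest coherence of independent Gaussian series is studied in [14], the bulk eigenvalues for linear processes in [15], and the top eigenvalues at one frequency in [16].

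We show that the Wishart model itself is valid for simultaneous inference. Our assumptions are the dependence and tail conditions of [9], with constants uniform in $p$, and a Gaussian noise floor, which can be supplied by dithering. Theorem 1 covers every intersection of local Borel events, provided its error bound is polynomially small. It has three main cases.

1. Each event involves a few channels and frequencies. Then $p$ may grow exponentially in a power of $B$, and the cross-sectional dependence is arbitrary.
2. Each event involves the whole matrix at one frequency, and all frequencies are used. Under a cumulant condition, $p$ may be nearly as large as $B$.
3. There is one event, involving $K$ frequencies. Under the same condition, this gives a total variation bound for $pK$ nearly as large as $B$.

Proposition 3 shows that the last two ranges cannot be enlarged beyond $p=o(B)$ and $pK=o(B)$.

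The proof has two main ingredients. First, an intersection of local events is a conjunctive normal form of small width. Razborov's encoding proof [17] of Håstad's switching lemma [18] therefore bounds all derivatives of its Gaussian smoothing. This replaces anti-concentration. Bounds of this type for rectangles go back to Bentkus [19]. The Boolean estimate is known from Tal [20], and Raz and Tal [21] used such estimates to compare Gaussian inputs to circuits.

Second, $\widehat F$ is unchanged when the segments are mixed by a separate unitary matrix at each frequency. We use this symmetry repeatedly to cancel terms of a cumulant expansion. The expansion is standard under local dependence [22], [23]. Its iteration resembles the treatment of unmatched indices in random matrix theory [24].

Section II gives the assumptions and examples. Section III contains the main theorem, applications and a resampling method. Section IV removes the noise floor for smooth linear processes. Proofs are in Section V, and supporting lemmas are in the Appendix.

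For an array, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the largest modulus of an entry. We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the order of Hermitian matrices. Put $L=\log(pT)$. The constants in $\lesssim$ and $O(\cdot)$ depend only on the constants in the assumptions and on fixed exponents and tensor orders. They never depend on $T,B,p$ or on the parameters $s,K,w,\nu,\sigma$ introduced below.

## II. Dependence Conditions and Local Events

Consider a centered process $Y_t=G(\varepsilon_t,\varepsilon_{t-1},\ldots)\in\mathbb R^p$, where the $\varepsilon_t$ are i.i.d. Let $\delta_{t,q,i}$ be the $L^q$ norm of the change in $Y_{ti}$ when $\varepsilon_0$ is replaced by an independent copy [25]. We call $Y$ *geometric moment contracting* (GMC) if
$$\delta_{t,q,i}\le Mq^\alpha\rho^t\qquad(t\ge0,\ q\ge2,\ i\le p)$$
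for constants $M$, $\alpha\ge0$ and $\rho\in(0,1)$. With $Y_t^{(m)}=\mathbb E(Y_t\mid\varepsilon_{t-m},\ldots,\varepsilon_t)$, telescoping gives
$$\|Y_{ti}\|_q\lesssim q^\alpha,\qquad \|Y_{ti}-Y^{(m)}_{ti}\|_q\lesssim q^\alpha\rho^m.\tag{1}$$

**Assumption 1.** *$X_t=Y_t+N_t$, where $Y$ and $N$ are independent GMC processes. The process $N$ is Gaussian, and its spectral density satisfies $2\pi F_N(\theta)\succeq\sigma^2I$ for all $\theta$, with $0<\sigma\le1$.*

Some smoothness is necessary for a theorem about arbitrary Borel sets, since for discrete data the law of $\widehat F$ is singular to the Wishart law. Any GMC process meets Assumption 1 after Gaussian white noise of variance $\sigma^2$ is added. This changes $F$ by the known matrix $\sigma^2I/(2\pi)$ and leaves the cross-spectra unchanged. Our results allow $\sigma$ to vanish at a polynomial rate.

Partition the channels into *groups* of size at most $s$. Partition $\Theta$ into *bands* of size at most $K$, which need not be intervals. A *cell* is the product of a group and a band.

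Let $H=(H(\theta))_{\theta\in\Theta}$ be a family of Hermitian matrices and let $S$ be a set of cells. Write $H_S$ for the entries $H_{ij}(\theta)$ such that both $(i,\theta)$ and $(j,\theta)$ lie in cells of $S$. For an integer $w\ge1$, let $\mathcal A$ be the class of all sets
$$E=\bigcap_{|S|\le w}\{H:H_S\in E_S\},\qquad E_S\text{ arbitrary Borel sets}.$$
For random families $H$ and $H'$, define
$$d(H,H')=\sup_{E\in\mathcal A}|\mathbb P(H\in E)-\mathbb P(H'\in E)|.$$
This bounds the Kolmogorov distance for every statistic $\max_{|S|\le w}h_S(H_S)$, whatever the Borel functions $h_S$. The $k$th largest of these local statistics is covered on replacing $w$ by $kw$.

For groups $\boldsymbol g=(g_1,\ldots,g_j)$, let $c_{\boldsymbol g}(h_2,\ldots,h_j)$ be the array of cumulants $\mathrm{cum}(X_{0i_1},X_{h_2i_2},\ldots,X_{h_ji_j})$ with $i_a\in g_a$.

**Assumption 2.** *There are $\nu\ge s$ and constants $M_j$ such that, for all $j\ge2$ and all $\boldsymbol g$,*
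$$\sum_{h_2,\ldots,h_j}(1+\max_a|h_a|)\,|c_{\boldsymbol g}(h_2,\ldots,h_j)|\le M_j\,\nu^{\max(j-2,1)/2}.$$

Assumption 1 always implies Assumption 2 with $\nu=s^3$. To see this, split the times at their largest gap and apply (1) to the later variables. Each cumulant is then $O(\rho^{\max|h_a|/j})$, and the array has at most $s^j$ entries. In particular, Assumption 2 is no restriction when $s=1$. The following examples allow $\nu=s$.

**Example 1** (Linear processes). Let $X_t=\sum_{h\ge0}A_he_{t-h}$, with $p\times p$ matrices satisfying $\|A_h\|_{\rm op}\lesssim\rho^h$. Let the $e_{ti}$ be i.i.d., with mean 0, variance 1 and $\|e_{ti}\|_q\lesssim q^{\alpha_0}$. Rio's inequality [26] states that $\|\sum D_k\|_q^2\le(q-1)\sum\|D_k\|_q^2$ for martingale differences. It shows that $X$ is GMC with $\alpha=\alpha_0+1/2$.

For matrices $A^{(1)},\ldots,A^{(j)}$ with at most $s$ rows and with columns $A_l^{(a)}$,
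$$\Big|\sum_lA^{(1)}_l\otimes\cdots\otimes A^{(j)}_l\Big|\le|A^{(1)}|\prod_{a\ge2}\|A^{(a)}\|_{\rm op}\le\sqrt s\prod_a\|A^{(a)}\|_{\rm op}.$$
Hence $\nu=s$ is allowed. Assumption 1 holds if $F$ is bounded below and $e_{ti}$ has an independent Gaussian summand. Section IV treats other innovations.

**Example 2** (A nonlinear network observed in noise). With channel indices modulo $p$ and i.i.d. $e_{ti}$, let
$$Y_{ti}=m_i(Y_{t-1,i-1},Y_{t-1,i},Y_{t-1,i+1};e_{ti}).$$
Suppose $|m_i(x;e)-m_i(x';e)|\le\rho|x-x'|_\infty$ and $\|m_i(0;e_{ti})\|_q\lesssim q^\alpha$. Let $X$ be the centered stationary solution plus independent Gaussian white noise.

Iterating the recursion approximates $Y_{ti}$ in $L^q$, within $O(q^\alpha m\rho^m)$, by a function of the innovations at space-time distance at most $m$. Thus Assumption 1 holds, with any decay rate in $(\rho,1)$. The cumulants decay geometrically in the space-time diameter of their indices, so $\nu=s$ is allowed.

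**Example 3** (Common volatility). Let $X_t=v_te_t$, where $e_t\sim N(0,I_p)$, $v_t>0$ with $v_t^2$ uniform on $\{1/2,3/2\}$, and all variables are independent. Assumption 1 holds in law with $\sigma^2=1/2$. Odd cumulants vanish. Even cumulants are linear combinations of products of $j/2$ Kronecker deltas, each of norm at most $s^{j/4}$. Again $\nu=s$ is allowed.

## III. Simultaneous Inference of Spectral Density

### A. Wishart Approximation

For a family $F'$ of positive definite matrices, let $W_{F'}$ be the family of independent matrices
$$W_{F'}(\theta)=\frac1n\sum_{r=1}^nx_r(\theta)x_r(\theta)^H,\qquad\theta\in\Theta,$$
where the $x_r(\theta)$ are independent, centered, circular complex Gaussian vectors with covariance $F'(\theta)$. The singular case $n<p$ is allowed. Put
$$\Lambda=\frac{w^2L}{\sigma^2},\qquad \mathcal E=\frac{\Lambda^3\nu K}{B}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
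$$\mathcal E L^{2\alpha}\le T^{-\epsilon}\tag{2}$$
*for a constant $\epsilon>0$. Then*
$$d(\widehat F,W_{F_B})\le C\mathcal E,$$
*where $C$ depends only on $\epsilon,\alpha,\rho,M$ and finitely many $M_j$.*

In the next two remarks, $\sigma$ is fixed.

**Remark 1** (Ultra-high dimension). Take $s=K=\nu=1$ and fix $w$. The error is $O(L^3/B)$ whenever $L^{3+2\alpha}\le BT^{-\epsilon}$. The case $w=2$ contains the maximum deviations of [9], as well as maxima of coherences and phases. Larger $w$ covers scans of partial coherences or eigenvalues over all $w\times w$ principal submatrices.

Unlike [9], we need a noise floor and $B\ge T^\epsilon$, and our approximating law is Wishart. In return, the local statistics are arbitrary, the error is $B^{-1}$ up to logarithms, and $n$ may be bounded.

**Remark 2** (Whole matrices). Take $s=p$ and $K=w=1$. Under (2), for arbitrary Borel sets $E_\theta$,
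$$\Big|\mathbb P\big(\widehat F(\theta)\in E_\theta\text{ for all }\theta\in\Theta\big)-\prod_{\theta\in\Theta}\mathbb P\big(W_{F_B}(\theta)\in E_\theta\big)\Big|\lesssim\frac{\nu L^3}{B}.\tag{3}$$
For general $K$ satisfying (2), the joint law of $\widehat F$ at any $K$ frequencies is within $O(\nu KL^3/B)$ of the Wishart model in total variation. With $n=1$, the theorem also covers periodograms smoothed over disjoint bands.

Replacing $F_B$ by $F$ adds a bias term.

**Corollary 2.** *Under the conditions of Theorem 1,*
$$d(\widehat F,W_F)\lesssim\mathcal E+\Lambda\sqrt{\nu KT/B^3}.$$

The next result shows that the dependence on dimension, band size and segment length is essentially sharp.

**Proposition 3.** *In Example 3, take $s=\nu=p$ and $w=1$, and let some band have exactly $K$ frequencies. For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $n,B,p,K$,*
$$d(\widehat F,W_{F_B})\ge c_\gamma\min(1,pK/B)^{1+\gamma}.$$

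In this example, therefore, the left side of (3) can vanish uniformly only if $p=o(B)$. Taking $K=|\Theta|$ shows that total variation approximation over all frequencies fails even for $p=1$. Some restriction on the events, such as the one defining $\mathcal A$, is thus necessary.

### B. Applications

Two common problems are pivotal in the Wishart model. Their critical values depend only on $n$, $p$ and $|\Theta|$.

**Corollary 4.** *Let the conditions of Theorem 1 hold with the parameters specified below.*

*(i) Take $s=p\le n$ and $K=w=1$. Given $a\in(0,1)$, choose $0<c_-<c_+$ such that $\mathbb P(c_-I\preceq W_I(\theta)\preceq c_+I)=(1-a)^{1/|\Theta|}$. Then*
$$\mathbb P\big(c_+^{-1}\widehat F(\theta)\preceq F_B(\theta)\preceq c_-^{-1}\widehat F(\theta)\text{ for all }\theta\in\Theta\big)=1-a+O(\mathcal E).$$
*The same holds for $F$, with the error of Corollary 2.*

*(ii) Take $s=K=1$, $w=2$ and $n\ge2$. Suppose that distinct channels are uncorrelated at all lags. Let $u_i(\theta)$ be independent uniform unit vectors in $\mathbb C^n$. Then the Kolmogorov distance between*
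$$\max_{\theta,\ i<j}\frac{|\widehat F_{ij}(\theta)|^2}{\widehat F_{ii}(\theta)\widehat F_{jj}(\theta)}\qquad\text{and}\qquad\max_{\theta,\ i<j}|u_i(\theta)^Hu_j(\theta)|^2$$
*is $O(\mathcal E)$.*

The band in (i) covers at once every eigenvalue, every partial spectrum and the spectrum of every linear combination of channels. If $\nu=p$ and $\sigma$ is fixed, it has asymptotically exact coverage for $F$ when $p\le n\le T^{1/2-\epsilon}$. This includes $p\asymp n$, where $\widehat F$ is not consistent in operator norm.

Part (ii) requires neither Gaussian data nor independent channels.

### C. Resampling

For statistics that are not pivotal, we simulate from a fitted Wishart model. For each $\theta$, let $\mathcal H_\theta$ be a known closed set of matrices $\succeq\sigma^2I/(2\pi)$. It may encode a null hypothesis, such as zero cross-spectra between specified regions.

1. Compute $\widehat\Gamma(h)=T^{-1}\sum_{1\le t,\,t+h\le T}X_{t+h}X_t^\top$ and
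$$\check F(\theta)=\frac1{2\pi}\sum_{|h|\le\log^2T}(1-|h|/B)_+\,\widehat\Gamma(h)e^{-\iota h\theta}.$$
2. Choose measurably a point $\widetilde F(\theta)\in\mathcal H_\theta$ nearest to $\check F(\theta)$ in $|\cdot|_\infty$.
3. Given the data, simulate $W_{\widetilde F}$. Write $\mathbb P^*$ for the conditional probability.

**Theorem 5.** *Let the conditions of Theorem 1 hold, and let $F_B(\theta)\in\mathcal H_\theta$ for all $\theta$. Then*
$$\mathbb E\sup_{E\in\mathcal A}\big|\mathbb P^*(W_{\widetilde F}\in E)-\mathbb P(\widehat F\in E)\big|\lesssim\mathcal E+\Lambda sL^{2\alpha+1/2}(\log T)^2\sqrt{K/B}.$$
*Suppose the right side tends to zero. Then the test that rejects when $\max_{|S|\le w}h_S(\widehat F_S)$ exceeds its resampled $(1-a)$-quantile has size at most $a+o(1)$, for any Borel functions $h_S$.*

## IV. Extension

For linear processes of polynomial dimension, smooth innovations can replace the noise floor. The reduction uses the reverse heat flow of [27].

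**Theorem 6.** *Let $X$ be as in Example 1, with $2\pi F\succeq cI$ for a constant $c\in(0,1]$. Suppose that $e_{ti}$ has a fixed positive $C^\infty$ density $f$, and that $(f^{(j)}/f)(e_{ti})$ has moments of all orders for every $j$. If $p\le T^{1/\epsilon}$ and $w^6sK/B\le T^{-\epsilon}$, then for every $\gamma>0$,*
$$d(\widehat F,W_{F_B})\lesssim T^\gamma\,w^6sK/B.$$

## V. Proofs

### A. Proofs of Results in Section III

*Proof of Theorem 1.* Note that $1\le L\le\Lambda$ and $T^{-1}\le\mathcal E\le1$. Fix $J=\lceil12/\epsilon\rceil$.

**Step 1: coordinates and symmetry.** Let $\Omega=\Theta\cup(-\Theta)$ and
$$Z_{i,r,\omega}=B^{-1/2}\sum_{t=(r-1)B+1}^{rB}X_{ti}e^{-\iota t\omega},\qquad\omega\in\Omega.$$
The vector $Z$ lies in the real Euclidean space $\mathbb H$ of arrays with $z_{i,r,-\omega}=\overline{z_{i,r,\omega}}$, and
$$\widehat F_{ij}(\theta)=\frac1{2\pi n}\sum_rZ_{i,r,\theta}Z_{j,r,-\theta}.\tag{4}$$
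Assign the coordinate $(i,r,\omega)$ to the cell containing $(i,|\omega|)$. Fix $E\in\mathcal A$. Then $\mathbf 1\{\widehat F\in E\}=\varphi(Z)$, where $\varphi$ is a product of indicators, each depending on at most $w$ cells.

The group $\prod_{\theta\in\Theta}U(n)$ acts orthogonally on $\mathbb H$ through the index $r$. It acts by $U_\theta$ at frequency $\theta$ and by $U_{-\theta}:=\overline{U_\theta}$ at frequency $-\theta$. By (4), $\varphi$ is invariant.

A tensor of order $j$ is an element of the complexification of $\mathbb H^{\otimes j}$, that is, a complex array indexed by $j$ triples $(i,r,\omega)$. Derivatives act on tensors by complex linear extension. We use three kinds of subarray:

- $A(\boldsymbol g,\boldsymbol\omega)$ has prescribed groups and frequencies.
- $A(\boldsymbol g,\boldsymbol\omega,\boldsymbol r)$ also has prescribed segments.
- $A_{\boldsymbol c}$ has prescribed cells $\boldsymbol c=(c_1,\ldots,c_j)$.

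Define
$$\|A\|_*=\Lambda^{j/2}\max_{\boldsymbol c}|A_{\boldsymbol c}|.$$
This norm is multiplicative under tensor products. For a sum of tensors of different orders, we add the norms. All orders below are bounded in terms of $J$.

Let $\Pi$ denote averaging over the group with respect to Haar measure. It is the orthogonal projection onto the invariant tensors. It acts separately on each $A(\boldsymbol g,\boldsymbol\omega)$, and only through the segment indices. With $\kappa_j$ denoting the $j$th cumulant tensor, put
$$Q_2=\kappa_2(Z)-\Pi\kappa_2(Z),\qquad Q_j=\kappa_j(Z)\quad(j\ge3).$$

An entry of $\Pi\kappa_2(Z)$ vanishes unless $r_1=r_2$ and $\omega_1=-\omega_2$. In that case it equals $2\pi F_B(\omega_1)_{i_1i_2}$. Let $Z^\circ$ be the centered Gaussian vector in $\mathbb H$ with this covariance. The map (4) sends $Z^\circ$ to $W_{F_B}$ in law. We must therefore bound $\mathbb E\varphi(Z)-\mathbb E\varphi(Z^\circ)$.

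**Step 2: smoothing.** Write $Z=Z^Y+Z^N$ according to Assumption 1. The map from the data to $Z$ has orthonormal rows, so $Z^N$ has covariance $\succeq\sigma^2I$. The same then holds for $Z$ and, by averaging, for $Z^\circ$. Hence, in law,
$$Z=\xi+\sigma\zeta,\qquad \xi=Z^Y+\zeta_1,\qquad Z^\circ=\zeta_0+\sigma\zeta.$$
Here $\zeta,\zeta_0,\zeta_1$ are centered Gaussian vectors, independent of each other and of $Y$, and $\zeta$ is standard. The tensor $\kappa_2(\zeta_0)$ is invariant. Also $\kappa_2(\xi)=\kappa_2(\zeta_0)+Q_2$, and $\kappa_j(\xi)=Q_j$ for $j\ge3$.

The function $\psi(z)=\mathbb E\varphi(z+\sigma\zeta)$ is smooth and invariant. For $u\in[0,1]$ and $A$ of order $j\ge1$, define
$$\xi_u=\sqrt u\,\xi+\sqrt{1-u}\,\zeta_0,\qquad\ell_u(A)=\mathbb E\nabla^j\psi(\xi_u)[A],$$
and extend $\ell_u$ linearly. By Lemma 8,
$$|\ell_u(A)|\lesssim\|A\|_*.\tag{5}$$

**Step 3: interpolation.** Differentiate $\mathbb E\psi(\xi_u)$ in $u$. Apply Lemma 10, with $A=1$ and $R=I$, to the term in $\xi$. Apply Gaussian integration by parts to the term in $\zeta_0$. This gives
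$$\frac d{du}\mathbb E\psi(\xi_u)=\frac12\sum_{j=2}^J\frac{u^{j/2-1}}{(j-1)!}\ell_u(Q_j)+O(u^{-1/2}T^{-5}).\tag{6}$$
It suffices to prove $|\ell_u(Q_j)|\lesssim\mathcal E$. A direct use of (5) gives only $\sqrt{nK\mathcal E}$, which need not be small. We therefore use the invariance of $\psi$.

**Step 4: an identity from invariance.** At each $\theta$, choose a basis of the skew-Hermitian $n\times n$ matrices that is orthonormal for the Frobenius inner product. Let $R_\beta$ be the resulting generators of the action on $\mathbb H$. There are $n^2|\Theta|\le T^2$ of them. Each preserves the cells and has operator norm at most 1. On a tensor, a generator acts as the sum of its actions on the slots.

For a generator $R$, invariance gives $\nabla\psi(z)[Rz]=0$ for all $z$. Differentiate $k$ times and pair the result with a tensor $A$ of order $k$:
$$\nabla^k\psi(z)[RA]=-\nabla^{k+1}\psi(z)[A\otimes Rz].$$
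Set $z=\xi_u$ and take expectations. Expand the right side by Lemma 10 and Gaussian integration by parts. The cumulants that appear are those of $\xi_u$, namely $\kappa_2(\zeta_0)+uQ_2$ and $u^{j/2}Q_j$ for $j\ge3$.

Both $\ell_u$ and the cumulant tensors are symmetric. So the action of $R$ on the first slot of a cumulant may be replaced by $1/j$ times its action on all $j$ slots. Since $R\kappa_2(\zeta_0)=0$, we obtain
$$\ell_u(RA)=-\ell_u(A\otimes RQ^{(u)})+O(T^{-5}\|A\|_*),\qquad Q^{(u)}=\sum_{j=2}^J\frac{u^{j/2}}{j!}Q_j.\tag{7}$$

Let $\mathcal C=-\sum_\beta R_\beta^2$. This is the sum of the Casimir operators of the factors $U(n)$. On the irreducible representation of $U(n)$ with highest weight $\lambda_1\ge\cdots\ge\lambda_n$, the Casimir eigenvalue is
$$\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b).$$
For a nonzero integer weight this is at least $n$. Indeed, if the weight is constant, the first sum is at least $n$. Otherwise the two sums are at least $1$ and $n-1$.

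Thus $\mathcal C\succeq nI$ on the kernel of $\Pi$. Consequently $\widetilde A=\mathcal C^{-1}(A-\Pi A)$ is well defined in that kernel, and
$$|\widetilde A(\boldsymbol g,\boldsymbol\omega)|\le n^{-1}|A(\boldsymbol g,\boldsymbol\omega)|.\tag{8}$$
We have $A-\Pi A=-\sum_\beta R_\beta(R_\beta\widetilde A)$. Applying (7) to each summand yields
$$\ell_u(A)=\ell_u(\Pi A)+\ell_u(\mathcal TA)+O(T^{-3}\|A\|_*),\qquad \mathcal TA=\sum_\beta R_\beta\widetilde A\otimes R_\beta Q^{(u)}.\tag{9}$$

**Step 5: iteration.** Lemma 11 gives, for $0\le i\le J$,
$$\|\mathcal T^iQ_j\|_*\lesssim\sqrt{nK}\,\mathcal E^{(i+1)/2},\qquad\|\Pi\mathcal T^iQ_j\|_*\lesssim\mathcal E.$$
Apply (9) $J$ times, starting from $Q_j$. By (5) and $nK\le T$,
$$|\ell_u(Q_j)|\le\sum_{i=0}^{J-1}|\ell_u(\Pi\mathcal T^iQ_j)|+|\ell_u(\mathcal T^JQ_j)|+O(T^{-2})\lesssim\mathcal E+T^{1/2-\epsilon(J+1)/2}+T^{-2}\lesssim\mathcal E.$$
Integrating (6) over $u$ completes the proof. All bounds are uniform in $E$. $\square$

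*Proof of Corollary 2.* Let $F',F''\succeq\sigma^2I/(2\pi)$. Repeat Steps 2 and 3 for the two Gaussian vectors that generate $W_{F'}$ and $W_{F''}$. Gaussian integration by parts is exact, and only the difference of the covariance tensors appears. Lemma 8 therefore gives
$$d(W_{F'},W_{F''})\lesssim\Lambda\sqrt{nK}\max_{\theta,g,g'}\big|(F'(\theta)-F''(\theta))_{g\times g'}\big|.\tag{10}$$
Both $F$ and $F_B$ satisfy the required lower bound. By Assumption 2, the blocks of $F-F_B$ have norm $O(\sqrt\nu/B)$. Combine (10) with Theorem 1. $\square$

*Proof of Proposition 3.* Here $F_B=I/(2\pi)$. Let $V=4\pi n\sum_\theta\operatorname{tr}\widehat F(\theta)$, where the sum runs over the given band. Then $V=\sum_iX_{\cdot i}^\top PX_{\cdot i}$, where $P$ is an orthogonal projection on $\mathbb R^T$ of rank $2nK$, with $P_{tt}=2K/B$. Put $D=2npK$ and $V_0=(V-D)/\sqrt{2D}$.

In the Wishart model $V\sim\chi^2_D$, so $V_0$ has second moment 1. In the true model $\mathbb EV=D$, and
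$$\sum_{i,j}\mathrm{cum}(X_{ti},X_{ti},X_{tj},X_{tj})=p(p+2)/4.$$
Hence $\operatorname{Var}V=2D+T(2K/B)^2p(p+2)/4$. Equivalently,
$$\mathbb EV_0^2=1+\delta,\qquad\delta=(p+2)K/(4B).$$

Given $(v_t)$, the variable $V$ is a Gaussian quadratic form. Its variance is $O(D)$ and its mean is $D+(2pK/B)\sum_t(v_t^2-1)$. Gaussian hypercontractivity and Khintchine's inequality give $\|V_0^2\|_q\le C_q(1+\delta)$.

Let $\mu$ and $\mu'$ be the laws of $V_0$ in the true and Wishart models. Their total variation distance is at most $d=d(\widehat F,W_{F_B})$. By Hölder's inequality,
$$\delta\le\int x^2\,(\mu-\mu')_+(dx)\le C_q(1+\delta)\,d^{1-1/q}.$$
Take $q=1+1/\gamma$. $\square$

*Proof of Corollary 4.* For (i), the matrices $F_B^{-1/2}W_{F_B}F_B^{-1/2}$ at different frequencies are independent, each with the law of $W_I(\theta)$. The same is true with $F$ in place of $F_B$.

For (ii), $F_B$ is diagonal. The rows of the Gaussian matrices that generate $W_{F_B}$ are therefore independent and isotropic.

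In both cases the events belong to $\mathcal A$, so Theorem 1 and Corollary 2 apply. $\square$

*Proof of Theorem 5.* By Hölder's inequality, the $L^q$ dependence measures of $(X_{t+h,i}X_{tj})_t$ sum to $O(q^{2\alpha})$, uniformly in $h,i,j$. Decompose this process into martingale differences, lag by lag, and apply Rio's inequality. This gives
$$\|\widehat\Gamma_{ij}(h)-\mathbb E\widehat\Gamma_{ij}(h)\|_q\lesssim q^{2\alpha+1/2}T^{-1/2}.$$
Take $q=2L$ to bound the maximum over $h,i,j$. The entrywise bias of $\check F$ for $F_B$ is $O(1/T)$. Also $|\widetilde F-F_B|_\infty\le2|\check F-F_B|_\infty$ at each frequency. Hence
$$\mathbb E\max_\theta|\widetilde F(\theta)-F_B(\theta)|_\infty\lesssim L^{2\alpha+1/2}(\log T)^2T^{-1/2}.$$
A block has at most $s^2$ entries, so (10) and Theorem 1 give the first claim.

On the event that the supremum in the theorem is at most $\delta$, the resampled quantile is at least the true $(1-a-\delta)$-quantile. The second claim follows by letting $\delta\to0$ slowly. $\square$

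### B. Proof of the Result in Section IV

*Proof of Theorem 6.* We may assume that $\gamma\le\epsilon/2$ and that $T$ is large. Put $\tau=T^{-\gamma/7}$ and fix a large integer $k$. Let $\phi_v$ be the $N(0,v)$ density, and define
$$f_v=\sum_{i<k}\frac{(-v/2)^i}{i!}f^{(2i)}.$$
The heat equation gives
$$\partial_v(f_v*\phi_v)=\frac{(-v/2)^{k-1}}{2(k-1)!}\,f^{(2k)}*\phi_v.$$
Hence $\int|f_{\tau^2}*\phi_{\tau^2}-f|\lesssim\tau^{2k}$. Moreover $\int f_{\tau^2}=1$, and $f_{\tau^2}/f-1$ is $O(\tau^2)$ in every $L^q(f)$. It follows that
$$\int(f_{\tau^2})_-\le\int|f_{\tau^2}/f-1|^kf\lesssim\tau^{2k}.$$

Let $e'$ have density proportional to $(f_{\tau^2})_+$. Let $\tilde e=e'+\tau z$, where $z$ is an independent standard normal variable. The law of $\tilde e$ is within $O(\tau^{2k})$ of that of $e_{ti}$ in total variation. The Cauchy–Schwarz inequality gives $\|e'\|_q\lesssim q^{\alpha_0}$ and $|\operatorname{Var}\tilde e-1|\lesssim\tau^k$.

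Let $\tilde X$ be the linear process driven by independent copies of $\tilde e$. Its mean does not affect $\widehat F$ on $\Theta$. After centering, it satisfies Assumptions 1 and 2 with $\sigma^2=c\tau^2$ and $\nu=s$. Condition (2) holds with $\epsilon/3$ in place of $\epsilon$, and $\mathcal E\lesssim T^\gamma w^6sK/B$. Theorem 1 thus applies to $\tilde X$.

It remains to make three replacements. We bound the cost of each in total variation.

1. Changing the law of the innovations at times $-T<t\le T$ costs $O(pT\tau^{2k})$.
2. Changing the earlier innovations shifts the sample by a vector of expected norm $O(\sqrt{pT}\rho^T)$. The Gaussian summands at times $t>-T$ are independent of this shift, and they contribute covariance $\succeq(c\tau^2/2)I$ to the sample. The cost is $O(\sqrt{pT}\rho^T/\tau)$.
3. Replacing $(\operatorname{Var}\tilde e)F_B$ by $F_B$ in the Wishart model costs $O(\sqrt{pT}\tau^k)$, by Pinsker's inequality.

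Since $p\le T^{1/\epsilon}$, all three costs are $O(1/T)$ when $k$ is large enough. $\square$

## VI. Conclusion

Under Assumptions 1 and 2 and the growth condition (2), simultaneous inference from Welch's estimator may be calibrated as if the estimates at different frequencies were independent Wishart matrices. This holds for arbitrary local statistics, even with few segments. For whole-matrix events with $\nu=p$, the admissible dimension is sharp up to an arbitrarily small power of $T$.

We do not claim that the powers of $w$, $\sigma$ and $\log(pT)$ are optimal. We have also not removed the noise floor for nonlinear recursions with smooth innovations.

## VII. Appendix

We use the notation of the proof of Theorem 1.

### A. Derivative Bounds for Intersections of Local Events

For $f:\{0,1\}^N\to\{0,1\}$, put $\Delta_Sf(y)=\sum_{S'\subseteq S}(-1)^{|S'|}f(y\oplus S')$, where $y\oplus S'$ is $y$ with the bits in $S'$ flipped. The next estimate is known [20]. We include a proof by the encoding method of [17].

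**Lemma 7.** *Let $f$ be a product of $\{0,1\}$-valued functions, each depending on at most $w$ bits. If $y$ is uniform, then for every $j\ge1$,*
$$\sum_{|S|=j}\mathbb E|\Delta_Sf(y)|\le(16w)^j.$$

*Proof.* Write $f$ as an ordered conjunction of clauses, each forbidding one assignment of at most $w$ bits. Call a subcube with free bits $S$ *active* if $\Delta_Sf\ne0$ on it. On an active subcube of positive dimension, $f$ is not constant.

Start from an active subcube of dimension $j$. Take the first clause that is violated somewhere on it. This clause involves a nonempty set $S_1$ of free bits, since otherwise $f$ would vanish on the subcube. Let $a_1$ be the assignment of $S_1$ that violates the clause.

The difference $\Delta_Sf$ is a signed sum of differences $\Delta_{S\setminus S_1}f$, one for each assignment of $S_1$. So some assignment $a_1'$ of $S_1$ leaves an active subcube. Repeat the procedure on that subcube until no free bits remain. This partitions $S$ into sets $S_1,S_2,\ldots$.

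Encode the original subcube by its point that equals $a_i$ on each $S_i$, together with a record. For each of the $j$ bits, the record gives its position in its clause, its value in $a_i'$, and whether it is the last bit of its round. There are at most $(4w)^j$ records.

The encoding is injective. The first clause violated by the encoded point is the clause of the first round. The record then identifies $S_1$ and $a_1'$. After $S_1$ is reset to $a_1'$, the first violated clause is that of the second round, and so on.

Thus there are at most $2^N(4w)^j$ active subcubes of dimension $j$. Each has probability $2^{j-N}$, and $|\Delta_Sf|\le2^j$. $\square$

**Lemma 8.** *For every $z\in\mathbb H$ and every tensor $A$ of order $j\ge1$,*
$$|\nabla^j\psi(z)[A]|\le C_j\|A\|_*.$$

*Proof.* By taking real and imaginary parts, we may assume that $A\in\mathbb H^{\otimes j}$. Let $\phi$ be the density of $\zeta$, and put $H_{\boldsymbol c}=(-1)^j\nabla^j\phi[A_{\boldsymbol c}]/\phi$. Then
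$$\nabla^j\psi(z)[A]=\sigma^{-j}\sum_{\boldsymbol c}\mathbb E\,\varphi(z+\sigma\zeta)H_{\boldsymbol c}(\zeta).$$
The function $H_{\boldsymbol c}$ is a Hermite polynomial of degree $j$. Gaussian hypercontractivity [28] gives $\|H_{\boldsymbol c}(\zeta)\|_q\le q^{j/2}\sqrt{j!}\,|A_{\boldsymbol c}|$ for $q\ge2$.

Let $S=S(\boldsymbol c)$ be the set of cells occurring in $\boldsymbol c$. The mean of $H_{\boldsymbol c}(\zeta)$ over any one cell of $S$ is zero. Let $\zeta'$ be an independent copy of $\zeta$. Let $\zeta^{S'}$ agree with $\zeta'$ on the cells of $S'$ and with $\zeta$ elsewhere. Put
$$D_S=\sum_{S'\subseteq S}(-1)^{|S'|}\varphi(z+\sigma\zeta^{S'}).$$
Every term with $S'\ne\emptyset$ is orthogonal to $H_{\boldsymbol c}(\zeta)$. Therefore $\mathbb E\,\varphi(z+\sigma\zeta)H_{\boldsymbol c}=\mathbb E\,D_SH_{\boldsymbol c}$.

Given $(\zeta,\zeta')$, identify a set of cells with its indicator vector $y$. The function $f(y)=\varphi(z+\sigma\zeta^y)$ satisfies the hypothesis of Lemma 7. Exchanging $\zeta$ and $\zeta'$ on any set of cells preserves their joint law. Hence $\mathbb E|D_S|=\mathbb E|\Delta_Sf(y)|$ for an independent uniform $y$. Each $S$ arises from at most $j^j$ tuples, so
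$$\sum_{\boldsymbol c}\mathbb E|D_{S(\boldsymbol c)}|\le C_jw^j.$$

Take $q=2jL$ and $x=e\,q^{j/2}\sqrt{j!}\max_{\boldsymbol c}|A_{\boldsymbol c}|$. Then $\mathbb E|H_{\boldsymbol c}|\mathbf 1\{|H_{\boldsymbol c}|>x\}\le xe^{-q}$. There are at most $(pT)^j$ tuples, and $|D_S|\le2^j$. It follows that
$$|\nabla^j\psi(z)[A]|\le\sigma^{-j}x\big(C_jw^j+2^j(pT)^je^{-q}\big)\lesssim\Lambda^{j/2}\max_{\boldsymbol c}|A_{\boldsymbol c}|.\qquad\square$$

### B. Cumulants of the Segment Transforms

Call $\boldsymbol\omega\in\Omega^j$ *resonant* if $\sum_a\omega_a\in2\pi\mathbb Z$. Put
$$b_2(\boldsymbol\omega)=\frac{\sqrt\nu}B,\qquad b_j(\boldsymbol\omega)=\Big(\frac\nu B\Big)^{(j-2)/2}\Big(\mathbf 1\{\boldsymbol\omega\text{ resonant}\}+\frac1B\Big)\quad(j\ge3).$$

**Lemma 9.** *For every $\boldsymbol g$, $\boldsymbol\omega$, slot $a$ and segment $r$,*
$$\sum_{\boldsymbol r:\,r_a=r}|Q_j(\boldsymbol g,\boldsymbol\omega,\boldsymbol r)|\lesssim b_j(\boldsymbol\omega).$$
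*In particular, $|Q_j(\boldsymbol g,\boldsymbol\omega)|\lesssim\sqrt n\,b_j(\boldsymbol\omega)$.*

*Proof.* The subarray of $\kappa_j(Z)$ is
$$B^{-j/2}\sum c_{\boldsymbol g}(t_2-t_1,\ldots,t_j-t_1)\,e^{-\iota\sum_bt_b\omega_b},$$
where each $t_b$ runs over segment $r_b$. Fix the lags $h_b=t_b-t_1$. At most $4\max_b|h_b|$ values of $t_1$ put $t_a$ inside segment $r$ and some other $t_b$ outside it. By Assumption 2, the nonconstant $\boldsymbol r$ therefore contribute $O(B^{-j/2}\nu^{\max(j-2,1)/2})$ in total.

For constant $\boldsymbol r$, we may let $t_1$ run over the whole segment for every choice of lags, at the same cost. The sum of $e^{-\iota t_1\sum_b\omega_b}$ over a segment is $B$ if $\boldsymbol\omega$ is resonant, and zero otherwise. This proves the claim for $j\ge3$.

For $j=2$, the resonant term is a block of $2\pi F(\omega_1)$. Subtracting the same block of $2\pi F_B(\omega_1)$ leaves $O(\sqrt\nu/B)$. $\square$

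**Lemma 10.** *Let $A$ have order $k\ge0$, and let $R$ be the identity or one of the $R_\beta$. Write $R^{(1)}$ for its action on the first slot of a tensor. Then, uniformly in $u\in[0,1]$,*
$$\mathbb E\nabla^{k+1}\psi(\xi_u)[A\otimes R\xi]=\sum_{j=2}^J\frac{u^{(j-1)/2}}{(j-1)!}\ell_u\big(A\otimes R^{(1)}\kappa_j(\xi)\big)+O(T^{-5}\|A\|_*).$$

*Proof.* Split $R\xi=RZ^Y+R\zeta_1$. Gaussian integration by parts treats the second term exactly, and it produces the contribution of $\kappa_2(\zeta_1)$.

For the first term, replace $Y$ by $Y^{(m)}$ on both sides, with $m=\lceil C_0L\rceil$. By (1), Lemma 8 and $\Lambda\le T$, the error is $O((pT)^C\rho^m\|A\|_*)$, where $C$ depends only on $J$. This is negligible for a large constant $C_0$.

The vector $Z^Y$ is now $V=\sum_tV_t$, where $V_t$ is the contribution of $Y_t^{(m)}$. The $V_t$ are $m$-dependent, and
$$\|V_t\|_*\le\sqrt{2\Lambda sK/B}\,|Y_t^{(m)}|_\infty.$$
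By (1), $|Y^{(m)}_t|_\infty$ is $O(L^\alpha)$ in each fixed $L^q$. So every sum $U$ of $O(m)$ of the $V_t$ satisfies
$$\big\|\,\|U\|_*\big\|_q\lesssim L^{1+\alpha}\sqrt{\Lambda sK/B}\le\sqrt{\mathcal EL^{2\alpha}}\le T^{-\epsilon/2}.\tag{11}$$

Condition on $\zeta_0$ and $\zeta_1$, and define
$$f(x)[v]=\nabla^{k+1}\psi\big(\sqrt u\,(x+\zeta_1)+\sqrt{1-u}\,\zeta_0\big)[A\otimes Rv].$$
By Lemma 8, $|\nabla^if(x)[\Xi]|\lesssim\|A\|_*\|\Xi\|_*$ for all $x$ and all tensors $\Xi$ of order $i+1$.

Fix $t$ and $i<J$. Let $\Xi$ be a random tensor of order $i+1$, determined by the $V_{t'}$ with $|t'-t|\le im$. Put $U=\sum_{|t'-t|\le(i+1)m}V_{t'}$. Then $V-U$ is independent of $\Xi$, so $\mathbb E\nabla^if(V-U)[\Xi-\mathbb E\Xi]=0$. Taylor expansion about $V$ turns this identity into
$$\begin{aligned}\mathbb E\nabla^if(V)[\Xi]={}&\mathbb E\nabla^if(V)[\mathbb E\Xi]-\sum_{l=1}^{J-1-i}\frac{(-1)^l}{l!}\,\mathbb E\nabla^{i+l}f(V)\big[(\Xi-\mathbb E\Xi)\otimes U^{\otimes l}\big]\\&+O\big(\|A\|_*\,\mathbb E\|\Xi-\mathbb E\Xi\|_*\|U\|_*^{J-i}\big).\end{aligned}$$
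Each term in the sum has the same form as the left side, with a larger $i$.

Start from $\Xi=V_t$ and $i=0$. The recursion ends after boundedly many steps. Every remainder contains $J+1$ factors controlled by (11). Hölder's inequality gives
$$\mathbb Ef(V)[V_t]=\sum_{i<J}\mathbb E\nabla^if(V)[a_{t,i}]+O\big(T^{-\epsilon(J+1)/2}\|A\|_*\big),$$
where the deterministic tensors $a_{t,i}$ do not depend on $f$.

To identify these tensors, let $f$ instead be a polynomial of degree less than $J$. All remainders then vanish. For such $f$, the moment–cumulant formula gives the same identity with $\mathrm{cum}(V_t,V,\ldots,V)/i!$, containing $i$ copies of $V$, in place of $a_{t,i}$. By triangularity, the values $\mathbb E\nabla^if(V)$ for $i<J$ can be prescribed freely, subject to symmetry in the last $i$ slots. So the two sets of coefficients agree after symmetrization in those slots.

Finally, sum over $t$ and average over $\zeta_0$ and $\zeta_1$. The total remainder is as claimed, because $1-\epsilon(J+1)/2\le-5$. $\square$

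### C. Bounds for the Averaging Operators

**Lemma 11.** *For $2\le j\le J$ and tensors $A$ of bounded order,*
$$\|Q_j\|_*\lesssim\sqrt{nK\mathcal E},\qquad\|\Pi Q_j\|_*\lesssim\mathcal E,$$
$$\|\mathcal TA\|_*\lesssim\sqrt{\mathcal E/n}\,\|A\|_*,\qquad\|\Pi\mathcal TA\|_*\lesssim\sqrt{\mathcal E/(nK)}\,\|A\|_*.$$

*Proof.* Fix the cells of all slots, and omit the groups from the notation. Each frequency then takes at most $2K$ values.

**The first bound.** Suppose one entry of $\boldsymbol\omega'\in\Omega^j$ is prescribed. Then there are $O(K^{j-1})$ tuples, of which $O(K^{j-2})$ are resonant. Since $K\le B$, and $j\le3(j-2)$ for $j\ge3$, the sum over these tuples satisfies
$$\Lambda^j\sum b_j(\boldsymbol\omega')^2\lesssim\mathcal E^{\max(j-2,1)}\le\mathcal E.\tag{12}$$
Summing over the prescribed entry and using Lemma 9 gives $\|Q_j\|_*^2\lesssim nK\mathcal E$.

**The second bound.** Call a frequency tuple *balanced* if each $\theta$ occurs in it as often as $-\theta$. Averaging over scalar unitary matrices shows that $\Pi$ annihilates every unbalanced subarray. Thus $\Pi Q_j=0$ for odd $j$. Also $\Pi Q_2=0$ by definition.

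Let $j\ge4$ be even, and let $e_{\boldsymbol r}$ be a coordinate tensor in the segment indices. By Hölder's inequality,
$$|\Pi e_{\boldsymbol r}|^2=\mathbb E\prod_a(U_{\omega_a})_{r_ar_a}\le\mathbb E|U_{11}|^j\lesssim n^{-j/2},$$
where $U$ is a Haar unitary matrix. Lemma 9 and the triangle inequality now give
$$|\Pi Q_j(\boldsymbol\omega)|\lesssim n^{1-j/4}b_j(\boldsymbol\omega)\le b_j(\boldsymbol\omega).$$
There are $O(K^{j/2})$ balanced tuples. Hence
$$\|\Pi Q_j\|_*\lesssim\Lambda^{j/2}K^{j/4}(\nu/B)^{(j-2)/2}\le\mathcal E^{(j-2)/2}\le\mathcal E.$$

**The third bound.** It suffices to treat $\mathcal T_jA=\sum_\beta R_\beta\widetilde A\otimes R_\beta Q_j$. Expand it according to the slot $a$ of $\widetilde A(\boldsymbol\omega)$ and the slot $b$ of $Q_j(\boldsymbol\omega')$ on which the generators act. The term vanishes unless $\omega'_b=\pm\omega_a$. An orthonormal basis of the skew-Hermitian matrices satisfies
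$$\sum_RR_{xy}R_{x'y'}=-\delta_{xy'}\delta_{yx'},\qquad\sum_RR_{xy}\overline{R_{x'y'}}=\delta_{xx'}\delta_{yy'}.$$

If $\omega_b'=\omega_a$, the operation exchanges two segment indices and changes the sign. The resulting norm is
$$|\widetilde A(\boldsymbol\omega)|\,|Q_j(\boldsymbol\omega')|\lesssim\sqrt n\,|\widetilde A(\boldsymbol\omega)|\,b_j(\boldsymbol\omega').$$

If $\omega_b'=-\omega_a$, the operation contracts the two segment indices and inserts an identity matrix. The resulting norm is $\sqrt n\,|\sum_r\widetilde A_r\otimes G_r|$. Here $\widetilde A_r$ and $G_r$ are the slices of $\widetilde A(\boldsymbol\omega)$ and $Q_j(\boldsymbol\omega')$ with segment $r$ in slots $a$ and $b$, respectively.

Let $\boldsymbol q$ denote the other $j-1\ge1$ segment indices of $Q_j$. Two applications of Lemma 9 give
$$\sum_{r'}|\langle G_r,G_{r'}\rangle|\le\sum_{\boldsymbol q}|G_{r,\boldsymbol q}|\sum_{r'}|G_{r',\boldsymbol q}|\lesssim b_j(\boldsymbol\omega')^2.$$
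So the Gram matrix of the $G_r$ has operator norm $O(b_j(\boldsymbol\omega')^2)$. It follows that $|\sum_r\widetilde A_r\otimes G_r|\lesssim|\widetilde A(\boldsymbol\omega)|\,b_j(\boldsymbol\omega')$.

Combining the two cases with (8), we obtain
$$|(\mathcal T_jA)(\boldsymbol\omega,\boldsymbol\omega')|\lesssim n^{-1/2}|A(\boldsymbol\omega)|\,b_j(\boldsymbol\omega')\,\mathbf 1\{\omega'_b=\pm\omega_a\text{ for some }a,b\}.\tag{13}$$
Square this inequality, sum over $\boldsymbol\omega'$ using (12), and then sum over $\boldsymbol\omega$. This proves the third bound.

**The fourth bound.** The projection $\Pi$ does not increase the norm of any subarray in (13), and only balanced $(\boldsymbol\omega,\boldsymbol\omega')$ contribute. Fix $\boldsymbol\omega$. Call an entry of $\boldsymbol\omega'$ *new* if it differs from every $\pm\omega_a$. By (13), at most $j-1$ entries are new. By balance, the new entries form opposite pairs. We count the tuples $\boldsymbol\omega'$ in three cases.

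- If $j=2$, no entry is new, so there are $O(1)$ tuples.
- If $j=3$, there are $O(1)$ tuples with no new entry and $O(K)$ tuples with a new pair. The latter are not resonant, because $\Omega$ contains no multiple of $2\pi$.
- If $j\ge4$, there are $O(K^{\lfloor(j-1)/2\rfloor})=O(K^{j-3})$ tuples.

In each case, $\Lambda^j\sum b_j(\boldsymbol\omega')^2\lesssim\mathcal E/K$. Using this in place of (12) proves the fourth bound. $\square$
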